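\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\bb{\mathsf{b}}
\def\wh#1{\widehat{#1}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Non-normal limits and minimax rates for quasi-process estimation of a dividend threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quasi-process method of Shimizu and Shiraishi estimates path functionals of a L\'evy process by randomly permuting the increments observed on $[0,T_n]$. They leave open whether the resulting M-estimator is asymptotically normal for their unsmoothed dividend criterion. We show that in general it is not, and that the rate $T_n^{-1/2}$ can be out of reach for every estimator. We consider driftless pure-jump processes with a stable-like L\'evy density of index $\alpha\in(0,1)$, a nondegenerate optimal threshold that can be reached from the initial surplus by one jump, and a mesh satisfying $T_nh_n^{1-\alpha}\to0$. With enough permutations the error is $O_p(d_n)$, where $d_n=T_n^{-1/(3-4\alpha)}$, $(\log T_n/T_n)^{1/2}$ or $T_n^{-1/2}$ according as $\alpha<1/4$, $\alpha=1/4$ or $\alpha>1/4$. Below $1/4$ the limit is the maximizer of a fractional Brownian motion minus a parabola. From $1/4$ on it is normal. For $\alpha<1/2$ the rate $d_n$ is minimax over nonparametric neighborhoods of a regular model, even under continuous observation. Attaining it takes of the order of $d_n^{-(3-\alpha)}$ permutations, rather than $d_n^{-2}$. Cutting the record into independent paths without permuting gives only the rate $T_n^{-1/(3-\alpha)}$.
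\begin{flushleft}
{\it Keywords:} M-estimation; L\'evy processes; quasi-process; minimax lower bound; fractional Brownian motion; U-statistics.\\
{\it MSC2020:} {\bf 62M05}; 60G51, 62G20, 62C20.
\end{flushleft}
\end{abstract}

\section{Introduction}

An insurer who models its surplus by a L\'evy process usually has to choose a dividend rule from a single discretely sampled record. The value of a rule is an expectation over whole paths. It is therefore not obvious how accurately one record can locate the best rule.

Let $X$ be a L\'evy process with $X_0=u$ and path law $P$, and let $\xi<u$ be the ruin level. For a path $x$ put $\tau^x=\inf\{t\ge0:x_t<\xi\}$. Dividends are paid at unit rate while the surplus is at least $\theta$, until ruin or a maturity $g(\theta)$. Their present value at interest rate $r>0$, and its mean, are
\begin{equation}\label{reward}
 R_\theta(x)=\int_0^{g(\theta)}e^{-rt}\1_{\{x_t\ge\theta,\ \tau^x>t\}}\,dt,
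 \qquad M(\theta)=PR_\theta .
\end{equation}
The target is the maximizer $\theta_0$ of $M$. The data are $n$ increments of $X$ at mesh $h_n$, which cover the horizon $T_n=nh_n$.

Shimizu and Shiraishi~\cite{ss} draw $a_n$ random permutations of the increments, turn each into a step path called a quasi-process, and optimize the average criterion over these paths. They prove consistency for criteria that are Lipschitz in $\theta$. For smooth criteria, their Theorem~4.2 gives asymptotic normality at a rate $b_n$, provided that the permutation score obeys a central limit theorem and $b_n^2/a_n\to0$. Neither theorem covers \eqref{reward}. They study this criterion by simulation and leave its asymptotics open \cite[Section~5.4 and Remark~6.1]{ss}.

\medskip\noindent
\textbf{Our contribution.} We determine how far the normality theorem extends to \eqref{reward} for driftless pure-jump processes with L\'evy density $\kappa(z)|z|^{-1-\alpha}$, $0<\alpha<1$. Under conditions (A), (B) and (S) of Section~\ref{sec:setup}, and with enough permutations, the answer is as follows.
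\begin{center}
\begin{tabular}{lll}
\hline
Index & Rate $d_n$ & Limit of $(\wh\theta_n-\theta_0)/d_n$\\
\hline
$0<\alpha<1/4$ & $T_n^{-1/(3-4\alpha)}$ & a multiple of $\argmax_s\{B_{1/2+2\alpha}(s)-s^2\}$\\
$\alpha=1/4$ & $(\log T_n/T_n)^{1/2}$ & normal\\
$1/4<\alpha<1$ & $T_n^{-1/2}$ & normal\\
\hline
\end{tabular}
\end{center}
Here $B_H$ is fractional Brownian motion. The first limit is not normal, and we prove that all the limits are nondegenerate when $\alpha<1/2$.

The slow rates are not a defect of the method. For $\alpha<1/2$, no estimator improves on the order $d_n$ uniformly over a nonparametric neighborhood of a model with Lipschitz $\kappa$, even if it sees the whole path (Theorem~\ref{thm:minimax}). The quasi-process estimator attains this order without knowledge of $\alpha$.

The condition $b_n^2/a_n\to0$ does not extend either, for any $\alpha\in(0,1)$. Monte Carlo error moves the maximizer by the order $a_n^{-1/(3-\alpha)}$. Theorem~\ref{thm:limit} gives the limit law for every balance between this error and the statistical one. Its proof also shows that cutting the record into independent paths yields only the rate $T_n^{-1/(3-\alpha)}$. For this criterion, then, permuting the increments improves the exponent of the rate.

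\medskip\noindent
\textbf{The role of the index $1/4$.} The following heuristic guides the proofs. Let $\Psi$ be the characteristic exponent. A single path spreads its time near a level according to the resolvent kernel, with Fourier transform $(r+\Psi)^{-1}$. After permutation, an observed jump of size about $\theta_0-u$ is blurred by small jumps placed both before and after it. Its influence on the estimated slope of $M$ is therefore governed by $(r+\Psi)^{-2}$. This function is square integrable exactly when $4\alpha>1$.

\medskip\noindent
\textbf{Relation to earlier work.} Consistency of a quasi-process estimator of de Finetti's dividend barrier is proved in \cite{ss23}. Christensen, Strauch and Trottner~\cite{cst} obtain rates close to $T_n^{-1/2}$ in a different control problem for L\'evy processes. Slow rates for discontinuous criteria are the subject of Kim and Pollard~\cite{kp}; see Seo and Otsu~\cite{so} for dependent data. McKeague and Sen~\cite[Theorem~4.1]{ms} found the maximizer of a fractional Brownian motion minus a parabola as a limit law, in a regression whose covariates are themselves fractional Brownian paths. Here that process appears only in the limit.

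The closest precedent for the transition is the estimation of convolution densities by U-statistics. Frees~\cite{frees} obtained the parametric rate there, and Schick and Wefelmeyer~\cite{sw} showed that a logarithm is lost when a square-integrability condition just fails. We know of no earlier limit law or lower bound for the maximizer of \eqref{reward}. Our general tools are classical: Hoeffding's decomposition~\cite{hoeffding}, the Mecke formula~\cite[Chapter~4]{lp}, chaining and the argmax theorem~\cite{vw}, and the two-point method~\cite{tsybakov}.

Section~\ref{sec:setup} defines the estimator and states the assumptions. Section~\ref{sec:est} contains the probabilistic estimates. Section~\ref{sec:main} proves the limit theorem and the lower bound. Section~\ref{sec:example} verifies the assumptions for tempered stable processes, and Section~\ref{sec:conclude} lists what remains open.

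\subsection*{Notation}
\begin{itemize}
\item $\leadsto$ denotes convergence in law under the joint law of data and permutations. The length of an interval $A$ is $|A|$. We write $h=h_n$ and $\tau=\tau^X$, and always take $h$ sufficiently small.
\item $x\lesssim y$ means $x\le Cy$. The positive constants $c,C$ do not depend on $n$, $h$, time variables or thresholds.
\item For $0<H\le1$, $B_H$ is the continuous centered Gaussian process on $\R$ with $B_H(0)=0$ and $\Var(B_H(s)-B_H(s'))=|s-s'|^{2H}$. In particular $B_1(s)=sZ$ with $Z$ standard normal.
\item $\Lambda(\beta)=\int_\R(1-\cos v)|v|^{-1-\beta}\,dv$ for $0<\beta<2$.
\end{itemize}

\section{The dividend contrast via quasi-processes}\label{sec:setup}

Fix $0<\alpha<1$, a compact interval $\Theta\subset(\xi,\infty)\setminus\{u\}$, and a $C^2$ function $g:\Theta\to(0,T]$ with $T<\infty$. Larger parameter sets are treated in Remark~\ref{rem:large}. We use three conditions.
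\begin{description}
\item[(A)] $X_t=u+Y_t$, where $Y_t$ is the sum of the jumps up to time $t$. The L\'evy density is $\rho(z)=\kappa(z)|z|^{-1-\alpha}$, with $\kappa:\R\to[0,\infty)$ bounded and continuous and $\kappa(0)>0$.
\item[(B)] $M$ has a unique maximizer $\theta_0$, which is interior to $\Theta$. For some $V>0$,
\[
 M(\theta)=M(\theta_0)-\tfrac12V(\theta-\theta_0)^2+o((\theta-\theta_0)^2).
\]
Moreover $\rho(z_0)>0$, where $z_0=\theta_0-u$.
\item[(S)] $T_n\to\infty$, $T_nh_n^{1-\alpha}\to0$ and $a_n\to\infty$.
\end{description}
Write $g_0=g(\theta_0)$. Under (A), $\E e^{ivY_t}=e^{-t\Psi(v)}$ with $\Psi(v)=\int(1-e^{ivz})\rho(z)\,dz$. Scaling and dominated convergence give
\begin{equation}\label{psi}
 \Psi(v)/|v|^\alpha\longrightarrow\gamma:=\kappa(0)\Lambda(\alpha)\qquad(|v|\to\infty).
\end{equation}
In particular $1+\operatorname{Re}\Psi(v)\ge c_0|v|^\alpha$ for some $c_0>0$.

\begin{defn}[Shimizu and Shiraishi~\cite{ss}]
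Let $\Delta_k=X_{kh}-X_{(k-1)h}$. The quasi-process of a permutation $I$ of $\{1,\dots,n\}$ is $\wh X^n_t(I)=u+\sum_{k\le n,\,kh\le t}\Delta_{I(k)}$. Let $I_1,\dots,I_{a_n}$ be independent uniform permutations, independent of $X$, and let $P_n$ be the empirical measure of their quasi-processes. The estimator $\wh\theta_n$ is any measurable maximizer of $P_nR_\theta$ over $\Theta$.
\end{defn}

Maximizers exist because $\theta\mapsto R_\theta(x)$ is upper semicontinuous. Put
\[
 H_1=\min\{\tfrac12+2\alpha,1\},\qquad H_2=\tfrac12(1+\alpha),
\]
so that $1/2<H_2<H_1$. Define
\[
 \omega(\ell)=\begin{cases}\ell^{H_1},&\alpha\ne1/4,\\ \ell\sqrt{\log(e+\ell^{-2})},&\alpha=1/4,\end{cases}
 \qquad
 d_n=\begin{cases}T_n^{-1/(3-4\alpha)},&\alpha<1/4,\\ (\log T_n/T_n)^{1/2},&\alpha=1/4,\\ T_n^{-1/2},&\alpha>1/4,\end{cases}
\]
and let
\[
 e_n=a_n^{-1/(3-\alpha)},\qquad \delta_n=d_n\vee e_n .
\]
Under (S) we have $h^{1-\alpha}=o(\delta_n^2)$, and eventually $h\le T_n^{-1}\le\delta_n^2$.

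\section{Estimates for quasi-processes}\label{sec:est}

Condition (A) holds throughout this section, and (B) holds wherever $\theta_0$ appears. Unless $\kappa$ is assumed Lipschitz, the constants in upper bounds depend on $\rho$ only through $\sup\kappa$ and $c_0$.

\subsection{Transition densities and occupation times}

Let $W_t$ be the total variation of $X$ on $[0,t]$.

\begin{lemma}\label{lem:heat}
For $t>0$, $Y_t$ has a density $p_t$, and $p_t(y)$ and $p_t'(y)$ are jointly continuous. For fixed $\epsilon>0$, all $t\le T+1$ and all $x>0$,
\begin{equation}\label{heat}
 \|p_t\|_\infty\lesssim t^{-1/\alpha},\quad \|p_t'\|_\infty\lesssim t^{-2/\alpha},\quad
 \sup_{|y|\ge\epsilon}p_t(y)\lesssim t,\quad \P(W_t\ge x)\lesssim tx^{-\alpha}.
\end{equation}
Also $p_t(y)/t\to\rho(y)$ as $t\downarrow0$, for $y\ne0$. If $\kappa$ is Lipschitz, then $\sup_{|y|\ge\epsilon}|p_t'(y)|\lesssim t$.
\end{lemma}

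\begin{proof}
Continuity and the first two bounds follow from Fourier inversion. The fourth bound follows from $\P(W_t\ge x)\le x^{-1}t\int(|z|\wedge x)\rho(z)\,dz$.

With $f(z)=z\rho(z)$, the Mecke formula gives
\begin{equation}\label{mecke}
 y\,p_t(y)=t\int f(z)p_t(y-z)\,dz .
\end{equation}
Use a smooth cutoff to write $f=f_1+f_2$, where $f_1$ is integrable and supported in $[-\epsilon/2,\epsilon/2]$, and $f_2$ is bounded and continuous. Then
\[
 \sup_{|y|\ge\epsilon}p_t(y)\le C_\epsilon t\Big(1+\sup_{|y|\ge\epsilon/2}p_t(y)\Big).
\]
Iterating $k\ge1+1/\alpha$ times bounds the left side by $C(t+t^k\|p_t\|_\infty)\lesssim t$. It follows that $yp_t(y)/t=O(t)+f_2*p_t(y)\to f(y)$ for $|y|\ge\epsilon$.

If $\kappa$ is Lipschitz, so is $f_2$, and $p_t+yp_t'=t(f_1*p_t'+f_2'*p_t)$. The same iteration then applies to $|p_t'|$.
\end{proof}

Since $X_\tau\le\xi$, the strong Markov property shows that $\P(X_t\in dy,\tau>t)$ has on $\Theta$ the density
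\begin{equation}\label{hunt}
 q_t(y)=p_t(y-u)-\E[p_{t-\tau}(y-X_\tau);\,\tau<t].
\end{equation}
The arguments of $p$ here stay away from zero, so $q_t(y)$ is bounded and continuous in $y$. Also $\P(\tau\le t)\le\P(W_t\ge u-\xi)\lesssim t$. Hence, for intervals $A\subset\Theta$ and $0\le s<t\le T$,
\begin{equation}\label{hit}
 \P(X_t\in A)\lesssim t|A|,\qquad \P(X_t\in A,\ s<\tau\le t)\lesssim t(t-s)|A|.
\end{equation}
For the same reason $q_t(\theta_0)/t\to\rho(z_0)>0$ as $t\downarrow0$.

Set
\[
 F_{A,t}=\1_{\{X_t\in A,\ \tau>t\}},\qquad F_A^L=\int_0^Le^{-rt}F_{A,t}\,dt .
\]
For $A=[\theta,\theta')$ we have, uniformly over paths,
\begin{equation}\label{incr}
 R_\theta-R_{\theta'}=F_A^{g(\theta)}+O(|A|).
\end{equation}

\begin{lemma}\label{lem:occ}
For each integer $k\ge1$, $P|R_\theta-R_{\theta'}|^k\lesssim|\theta-\theta'|^{1+(k-1)\alpha}$. For fixed $s,s'$, as $\delta\downarrow0$,
\[
 \delta^{-2H_2}P(R_{\theta_0+\delta s}-R_{\theta_0+\delta s'})^2\to\sigma_2^2|s-s'|^{2H_2},
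\]
where
\[
 \sigma_2^2=\frac{2\Lambda(1+\alpha)}{\pi\gamma}\int_0^{g_0}e^{-2rt}q_t(\theta_0)\,dt>0 .
\]
\end{lemma}

\begin{proof}
Let $\ell=|A|$. From $u$, the expected time spent in $A$ before $T$ is $O(\ell)$ by \eqref{hit}. From an arbitrary starting point it is at most
\begin{equation}\label{green}
 C\int_0^T\min\{1,\ell t^{-1/\alpha}\}\,dt\lesssim\ell^\alpha .
\end{equation}
Expand the $k$th power of the occupation time over ordered times and apply the Markov property. With \eqref{incr} this gives the first claim.

For the second, let $A$ be the interval between the two thresholds. Up to sign, the difference of rewards is $F_A^{g_0}+O(\delta)$, and
\[
 P(F_A^{g_0})^2=2\int_0^{g_0}e^{-2rt}\int_Aq_t(x)\int_0^{g_0-t}e^{-rv}\,\P_x(X_v\in A,\tau>v)\,dv\,dx\,dt .
\]
Substitute $x=\inf A+\ell x'$ and $v=\ell^\alpha v'$. By \eqref{psi}, $Y_{\ell^\alpha v'}/\ell$ converges in law to a variable $Y^*_{v'}$ with characteristic function $w\mapsto e^{-v'\gamma|w|^\alpha}$. The probability of ruin by time $\ell^\alpha v'$ tends to zero, and the integrand is dominated by $C\min\{1,v'^{-1/\alpha}\}$. Thus
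\[
 \ell^{-1-\alpha}P(F_A^{g_0})^2\to2\int_0^{g_0}e^{-2rt}q_t(\theta_0)\,dt\int_0^\infty\E(1-|Y_v^*|)_+\,dv .
\]
The last integral equals $\Lambda(1+\alpha)/(\pi\gamma)$ by Parseval's formula.
\end{proof}

\subsection{Discretization error}

\begin{lemma}\label{lem:disc}
Let $X^h_t=X_{h\lfloor t/h\rfloor}$. Then $\E\sup_{\theta\in\Theta}|R_\theta(X^h)-R_\theta(X)|\lesssim h^{1-\alpha}$.
\end{lemma}

\begin{proof}
The ruin time $\tau^h$ of $X^h$ is at least $\tau$. The supremum is at most
\[
 (\tau^h\wedge T-\tau\wedge T)+\sup_\theta\int_0^T\big|\1_{\{X_t\ge\theta\}}-\1_{\{X^h_t\ge\theta\}}\big|\,dt .
\]
On $\{\tau\le T\}$ we have $\tau^h\le\tau+h$, unless $W_{\tau+h}-W_\tau>h$ or $X_\tau\ge\xi-h$. The first exception has probability $O(h^{1-\alpha})$ by \eqref{heat}. After the second, with conditional probability at least $1/2$, the process stays in $[\xi-2h,\xi+h]$ for a time $ch^\alpha\le1$. The expected time in this interval before $T+1$ is $O(h)$, because $\xi\ne u$. So the second exception also has probability $O(h^{1-\alpha})$. This bounds the mean of the first term.

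For the second term put $\eta=h^{1/\alpha}$, $w_k=W_{(k+1)h}-W_{kh}+\eta$ and
\[
 N(\theta)=\sum_{0\le k<T/h}\1_{\{|X_{kh}-\theta|\le w_k\}} .
\]
That term is at most $h$ times the maximum of $N$ over an $\eta$-net of $\Theta$ with $O(1/\eta)$ points. Since $w_k$ is independent of $X_{kh}$, \eqref{heat} gives, for every starting point $x$,
\begin{align*}
 \E_xN(\theta)&\le1+\E\sum_{1\le k<T/h}\min\{1,Cw_0(kh)^{-1/\alpha}\}\\
 &\lesssim1+h^{-1}\E(w_0^\alpha\wedge1)\lesssim\log(1/h).
\end{align*}
Expanding over ordered indices gives $\E N(\theta)^j\le j!\,(1+\sup_x\E_xN(\theta))^j$. For fixed $j$, the maximum over the net therefore has mean $O(\eta^{-1/j}\log(1/h))$. This is $O(h^{-\alpha})$ when $j>\alpha^{-2}$.
\end{proof}

\subsection{Permutation averages}

Let $\bb_j=(X_{(j-1)h+s}-X_{(j-1)h})_{0\le s\le h}$ be the $j$th block of the path, and let $m=\lceil T/h\rceil\le n$. Joining the blocks in the order $I$ gives a path $\widetilde X(I)$ started at $u$. It has exactly the law of $X$ on $[0,T_n]$, and its discretization is $\wh X^n(I)$. Let $\widetilde P_n$ be the empirical measure of $\widetilde X(I_1),\dots,\widetilde X(I_{a_n})$. By Lemma~\ref{lem:disc},
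\begin{equation}\label{disc}
 E_n:=\sup_\theta|(P_n-\widetilde P_n)R_\theta|\quad\text{satisfies}\quad\E E_n\lesssim h^{1-\alpha}.
\end{equation}
For a square integrable functional $F$ of the path on $[0,T]$, define
\[
 \overline P_nF=\E[F(\widetilde X(I_1))\mid X],\quad
 \Phi_F(b)=h\sum_{j=1}^m\E[F\mid\bb_j=b],\quad
 \|F\|_h^2=\frac{\Var\,\Phi_F(\bb_1)}h .
\]
Then $\|\cdot\|_h$ is a seminorm. For a time interval $J$, let $\E^J$ denote conditional expectation given the jumps outside $J$.

\begin{lemma}\label{lem:hoeff}
\begin{enumerate}
\item[(i)] We have
\[
 (\overline P_n-P)F=\frac1{T_n}\sum_{i=1}^n\big(\Phi_F(\bb_i)-\E\Phi_F(\bb_i)\big)+\mathrm{Rem},\qquad
 \E\,\mathrm{Rem}^2\le(m/n)^2PF^2 .
\]
The first term on the right has variance $\|F\|_h^2/T_n$.
\item[(ii)] If $F$ depends only on $X|_{[0,t]}$, then $\|F\|_h^2\le(t+h)PF^2$. If also $J_1,J_2\subset[0,t]$ are intervals at distance at least $h$, then
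\[
 \|F\|_h^2\le(t+h)\big\{\E(\E^{J_1}F)^2+\E(\E^{J_2}F)^2\big\}.
\]
\item[(iii)] For fixed $F$, the limit $\|F\|_0=\lim_{h\downarrow0}\|F\|_h$ exists.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) $\overline P_nF$ is a U-statistic of order $m$ in the blocks, and the displayed sum is the linear term of its Hoeffding decomposition. Let $v_k$ be the variance of the $k$th canonical kernel. The orthogonal term of order $k$ has variance $\binom mk^2\binom nk^{-1}v_k\le(m/n)^k\binom mkv_k$, and $\sum_k\binom mkv_k\le PF^2$.

(ii) Only $\lceil t/h\rceil$ blocks contribute, so $\|F\|_h^2\le(t+h)\sum_j\Var\,\E[F\mid\bb_j]$. The first bound follows from Bessel's inequality. Each block is disjoint, up to an endpoint, from some $J_l$, and then $\E[F\mid\bb_j]=\E[\E^{J_l}F\mid\bb_j]$. Bessel's inequality for $\E^{J_1}F$ and $\E^{J_2}F$ gives the second bound.

(iii) By (ii) it suffices to consider a dense subspace of complex $L^2$. Take the span of the variables $\exp(i\int_0^Tf\,dX)$, with $f$ a step function. If $F$ is such a variable and $f$ equals $v_l$ on consecutive intervals of lengths $L_l$, then
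\[
 \Phi_F(\bb_1)=PF\sum_lL_le^{iv_l\Delta_1}+O(h)
\]
uniformly. For a trigonometric polynomial $\varphi$, the L\'evy--Khintchine formula gives $h^{-1}\Var\,\varphi(\Delta_1)\to\int|\varphi(z)-\varphi(0)|^2\rho(z)\,dz$.
\end{proof}

The next result is the main estimate. It shows that averaging over permutations raises the exponent $H_2$ of Lemma~\ref{lem:occ} to $H_1$.

\begin{prop}\label{prop:key}
\begin{enumerate}
\item[(a)] With $\ell=|\theta-\theta'|$, we have $\|R_\theta-R_{\theta'}\|_h\lesssim\omega(\ell)+\sqrt h\,\ell^{H_2}$.
\item[(b)] There is a constant $\sigma_1\in[0,\infty)$ such that, for fixed $s,s'$,
\[
 \|R_{\theta_0+\delta s}-R_{\theta_0+\delta s'}\|_h/\omega(\delta)\to\sigma_1|s-s'|^{H_1}\qquad(\delta\to0,\ h\le\delta^2).
\]
It is positive if $\alpha<1/2$. Moreover
\[
 \sigma_1^2=\frac{\rho(z_0)\Lambda(1+4\alpha)}{\pi\gamma^4}\quad(\alpha<1/4),\qquad
 \sigma_1^2=\frac{\rho(z_0)}{2\pi\gamma^4}\quad(\alpha=1/4).
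\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $A=[\theta,\theta')$ and $L=g(\theta)$. In (b) we take $\theta=\theta_0+\delta s$ and $\theta'=\theta_0+\delta s'$ with $s<s'$. By \eqref{incr}, Lemma~\ref{lem:hoeff}(ii) and the moment bound in the proof of Lemma~\ref{lem:occ},
\begin{equation}\label{easy}
 \|R_\theta-R_{\theta'}-F_A^L\|_h\lesssim\ell,\qquad \|F_A^{3h}\|_h\lesssim\sqrt h\,\ell^{H_2}.
\end{equation}
In the setting of (b), $\sqrt h\,\ell^{H_2}=o(\ell)$.

Suppose that $t\ge3h$, that $F$ depends only on $X|_{[0,t]}$, and that $F=0$ off $\{X_t\in A\}$. Take $J_1=[0,t/3]$ and $J_2=[2t/3,t]$. By \eqref{heat} and the conditional Cauchy--Schwarz inequality, $(\E^{J_l}F)^2\lesssim\min\{1,\ell t^{-1/\alpha}\}\E^{J_l}F^2$. Hence
\begin{equation}\label{key}
 \|F\|_h^2\lesssim t\min\{1,\ell t^{-1/\alpha}\}\,PF^2 .
\end{equation}
In particular, by \eqref{hit},
\begin{equation}\label{kl}
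 \|F_{A,t}\|_h\lesssim k_\ell(t):=t\big(\ell\min\{1,\ell t^{-1/\alpha}\}\big)^{1/2}.
\end{equation}
Splitting the integral at $t=\ell^\alpha$ shows that $\int_0^Tk_\ell(t)\,dt\lesssim\omega(\ell)$ when $\alpha\ne1/4$. Minkowski's inequality now proves (a) for $\alpha\ne1/4$.

\medskip\noindent
\emph{The case $\alpha\le1/4$.} We first reduce to paths that reach $A$ by one large jump. Let $\mathcal Z$ be the closed $\epsilon$-neighborhood of $\Theta-u$, with $\epsilon$ so small that $0\notin\mathcal Z$. Let $N_j$ count the jumps in block $j$ with size in $\mathcal Z$. For $t\ge3h$ put
\[
 N=\sum_{j\le t/h}N_j,\qquad G_t=N\1_{\{X_t\in A\}} .
\]
Then
\[
 (F_{A,t}-G_t)^2\le\1_{\{X_t\in A\}}\big(\1_{\{\tau\le t\}}+2N(N-1)+\1_{\{N=0\}}\big).
\]
The first two terms have mean $O(t^2\ell)$, by \eqref{hit} and the Mecke formula.

For the third term, the event that $X_t\in A$ and a jump of size in $\mathcal Z$ occurs in the last incomplete block has probability $O(h\ell)$. If there is no such jump and $N=0$, then $Y_t$ equals the sum $Y_t^\circ$ of the jumps with size outside $\mathcal Z$. The proofs of \eqref{heat} and \eqref{mecke} apply to the density $p_t^\circ$ of $Y_t^\circ$. For $y\in\Theta-u$ they give
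\[
 |y|\,p_t^\circ(y)\le t\int_{|y-z|\ge\epsilon}|f(z)|\,p_t^\circ(y-z)\,dz\lesssim t\{t+\P(W_t\ge\epsilon)\}\lesssim t^2 .
\]
Thus $P(F_{A,t}-G_t)^2\lesssim(t^2+h)\ell$, and \eqref{key} yields
\begin{equation}\label{onejump}
 \int_{3h}^L\|F_{A,t}-G_t\|_h\,dt\lesssim\int_0^T\sqrt t\,k_\ell(t)\,dt+\sqrt h\,\ell^{(1+3\alpha)/2}.
\end{equation}
The integral on the right is $O(\omega(\ell))$, and it is $o(\omega(\ell))$ as $\ell\to0$. Indeed, it is $O(\ell)$ if $\alpha=1/4$. If $\alpha<1/4$, it is at most $C\sqrt\eta\,\omega(\ell)+C_\eta\ell$ for every $\eta>0$.

Next we compute the linear term of $G_t$. Put
\[
 G_t'=\sum_{j\le t/h}\E\big[N_j\1_{\{X_t\in A\}}\mid\bb_i,\ i\ne j\big],\qquad
 G=\int_{3h}^Le^{-rt}(G_t-G_t')\,dt .
\]
By the Mecke formula each summand of $G_t'$ lies in $[0,Ch\ell]$, so $\|G_t'\|_h\lesssim\ell$. The $j$th summand of $G_t-G_t'$ has conditional mean zero given any block other than $\bb_j$. Therefore $\Phi_G(\bb_1)$ equals $N_1\psi(\Delta_1)$ plus a constant, where
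\[
 \psi(z)=\int_{3h}^Lh\lfloor t/h\rfloor e^{-rt}\pi_{t-h}(z)\,dt,\qquad \pi_t(z)=\P(u+z+Y_t\in A).
\]
Since $\int\psi\lesssim\ell$, the Mecke formula gives $\E[N_1\psi(\Delta_1)]\lesssim h\ell$ and
\begin{equation}\label{Gnorm}
 \|G\|_h^2=\int\psi(z)^2\rho_h(z)\,dz+O(h\ell^2),\qquad
 \rho_h(z)=\E\big[(1+N_1)(\rho\1_{\mathcal Z})(z-Y_h)\big].
\end{equation}
The functions $\rho_h$ are uniformly bounded, and $\rho_h(z)\to\rho(z_0)$ as $(h,z)\to(0,z_0)$.

Compare $\psi$ with $\psi_*=\int_0^\infty te^{-rt}\pi_t\,dt$ in $L^2(\R)$. The weights given to $\pi_t$ differ by $O(h)$ for $t\le L-h$, and $L\ge\min g>0$. Also
\[
 \|\pi_t\|_2^2\le\ell\|\pi_t\|_\infty\lesssim\ell\min\{1,\ell(t\wedge1)^{-1/\alpha}\}.
\]
Hence $\|\psi-\psi_*\|_2\lesssim\ell+h\ell^{1/2+\alpha}$. By Plancherel's theorem,
\[
 \|\psi_*\|_2^2=\frac1\pi\int_\R\frac{1-\cos\ell v}{v^2\,|r+\Psi(v)|^4}\,dv .
\]
Since $|r+\Psi(v)|\ge c(1+|v|^\alpha)$, this is $O(\omega(\ell)^2)$. Together with \eqref{easy}, \eqref{onejump} and \eqref{Gnorm}, this proves (a) for $\alpha=1/4$ too.

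By \eqref{psi}, as $\ell\to0$,
\[
 \|\psi_*\|_2^2\sim\frac{\Lambda(1+4\alpha)}{\pi\gamma^4}\,\ell^{1+4\alpha}\quad(\alpha<1/4),\qquad
 \|\psi_*\|_2^2\sim\frac{\ell^2\log(1/\ell)}{\pi\gamma^4}\quad(\alpha=1/4).
\]
In (b) the interval $A$ shrinks to $\theta_0$. Outside any fixed neighborhood of $z_0$ we then have $\psi\lesssim\ell$ by \eqref{heat}, so that region contributes $O(\ell^2)$ to $\int\psi^2$. Thus $\|G\|_h^2\sim\rho(z_0)\|\psi_*\|_2^2$. All other terms have seminorm $o(\omega(\ell))$, and (b) follows.

\medskip\noindent
\emph{The case $\alpha>1/4$.} It remains to prove (b). Almost surely $X$ is continuous at $g_0$ and $X_{g_0}\notin\{\theta_0,\xi\}$, so that $\tau\ne g_0$. Bounded convergence gives, in $L^2(P)$,
\[
 \ell^{-1}(R_\theta-R_{\theta'})-\ell^{-1}F_A^{g_0}\to-\Xi,\qquad
 \Xi=g'(\theta_0)e^{-rg_0}\1_{\{X_{g_0}>\theta_0,\ \tau>g_0\}} .
\]
For small fixed $\eta>0$ and $h\le\eta/3$, define
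\[
 \Gamma_{A,\eta}=\frac1{|A|}\int_\eta^{g_0}e^{-rt}\1_{\{X_t\in A,\ \tau>t-\eta\}}\,dt .
\]
Use \eqref{easy} on $[0,3h]$ and \eqref{kl} on $[3h,\eta]$. On $[\eta,g_0]$ use \eqref{key} with the second bound in \eqref{hit}. Since $t^{1-1/(2\alpha)}$ is integrable at zero, we obtain
\[
 \|\ell^{-1}F_A^{g_0}-\Gamma_{A,\eta}\|_h\lesssim o(1)+\eta^{2-1/(2\alpha)}+\sqrt\eta .
\]

Now take $J_1=[t-\eta,t-2\eta/3]$ and $J_2=[t-\eta/3,t]$. Then
\[
 \E^{J_l}\big[|A|^{-1}\1_{\{X_t\in A,\ \tau>t-\eta\}}\big]
 =\1_{\{\tau>t-\eta\}}\frac1{|A|}\int_Ap_{\eta/3}(y-X_t^{(l)})\,dy,
\]
where $X_t^{(l)}$ is $X_t$ minus the increment over $J_l$. By Lemma~\ref{lem:hoeff}(ii) and \eqref{heat}, any other interval $A'$ satisfies
\[
 \|\Gamma_{A,\eta}-\Gamma_{A',\eta}\|_h\lesssim\eta^{-2/\alpha}\operatorname{diam}(A\cup A').
\]
Choose $A'=[\theta_0,\theta_0+\eta^{1+2/\alpha})$. The functional $\Gamma_{A',\eta}-\Xi$ does not depend on $\delta,h,s,s'$. By Lemma~\ref{lem:hoeff}(iii), every limit point of $\ell^{-1}\|R_\theta-R_{\theta'}\|_h$ lies within $C(\eta^{2-1/(2\alpha)}+\sqrt\eta)$ of $\|\Gamma_{A',\eta}-\Xi\|_0$. As $\eta$ is arbitrary, all these limit points equal one number $\sigma_1$.

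Finally let $\alpha<1/2$ and $F=R_{\theta_0}-R_{\theta_0+\delta}$. Now let $N_j$ count the jumps in block $j$ with size within $\eta$ of $z_0$, and put $N=\sum_{j\le m}N_j$. Then
\[
 \Cov(F,N)=h^{-1}\Cov(\Phi_F(\bb_1),N_1)\lesssim\|F\|_h .
\]
Suppose that $\eta$ is small, $\delta\le\eta/2$ and $W_t\le\eta/2$. Insert before time $t$ a jump of size in $A-X_t$. This size is within $\eta$ of $z_0$, and the new path reaches $A$ at time $t$ without ruin. By the Mecke formula and \eqref{heat}, $\E[F_{A,t}N]\ge ct\delta$ for $t\le c\eta^\alpha$. With \eqref{incr} and $\E N\lesssim\eta$ we get
\[
 \Cov(F,N)\ge\delta(c\eta^{2\alpha}-C\eta).
\]
A small fixed $\eta$ shows that $\sigma_1>0$.
\end{proof}

\section{Main results for M-estimation}\label{sec:main}

\subsection{Rate of convergence and limit law}

By Lemma~\ref{lem:occ}, $M$ is continuous. So (B) implies that, for some $c_1>0$,
\begin{equation}\label{margin}
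 M(\theta_0)-M(\theta)\ge c_1(\theta-\theta_0)^2\qquad(\theta\in\Theta).
\end{equation}

\begin{prop}\label{prop:rate}
Under (A), (S) and \eqref{margin}, $\E|\wh\theta_n-\theta_0|\lesssim\delta_n$ for large $n$. The bound depends on $\rho$ only through $\sup\kappa$, $c_0$ and $c_1$.
\end{prop}

\begin{proof}
Let $U_n(\theta)=(\widetilde P_n-P)R_\theta$. Since $\P(X_s=X_t)=0$ for $s\ne t$, the occupation measure of $X$ has no atoms almost surely. Hence $U_n$ has continuous paths.

The draws are independent given $X$. Lemmas~\ref{lem:occ} and~\ref{lem:hoeff}(i), Proposition~\ref{prop:key}(a) and $h\le T_n^{-1}$ therefore give
\begin{equation}\label{modulus}
 \|U_n(\theta)-U_n(\theta')\|_{L^2}\lesssim\phi_n(|\theta-\theta'|),\qquad
 \phi_n(\ell)=\frac{\omega(\ell)}{\sqrt{T_n}}+\Big(\frac1{T_n}+\frac1{\sqrt{a_n}}\Big)\ell^{H_2}.
\end{equation}
From the definitions,
\begin{equation}\label{phi}
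 \phi_n(\delta_n)\lesssim\delta_n^2,\qquad \phi_n(x\ell)\lesssim\max\{x,x^{H_2}\}\,\phi_n(\ell)\quad(x>0).
\end{equation}
As $H_2>1/2$, dyadic chaining yields
\[
 \Big\|\sup_{|\theta-\theta_0|\le\ell}|U_n(\theta)-U_n(\theta_0)|\Big\|_{L^2}
 \lesssim\sum_{k\ge0}2^{k/2}\phi_n(2^{-k}\ell)\lesssim\phi_n(\ell).
\]
By the definition of $\wh\theta_n$,
\[
 c_1(\wh\theta_n-\theta_0)^2\le U_n(\wh\theta_n)-U_n(\theta_0)+2E_n .
\]
The event $c_1(\wh\theta_n-\theta_0)^2\le4E_n$ contributes $o(\delta_n)$ to the mean error, by \eqref{disc}. Its complement meets $\{2^j\delta_n<|\wh\theta_n-\theta_0|\le2^{j+1}\delta_n\}$ with probability at most
\[
 C\phi_n(2^{j+1}\delta_n)^2/(2^j\delta_n)^4\lesssim4^{-j}.
\]
Multiply by $2^{j+1}\delta_n$ and sum over $j\ge0$.
\end{proof}

\begin{thm}\label{thm:limit}
Assume (A), (B) and (S), and suppose that $d_n/\delta_n\to\lambda_1$ and $e_n/\delta_n\to\lambda_2$. Then
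\[
 \frac{\wh\theta_n-\theta_0}{\delta_n}\leadsto
 \argmax_{s\in\R}\Big\{\lambda_1^{2-H_1}\sigma_1B_{H_1}(s)+\lambda_2^{2-H_2}\sigma_2B_{H_2}(s)-\frac V2s^2\Big\},
\]
where the two fractional Brownian motions are independent. The constants $\sigma_1$ and $\sigma_2$ are those of Proposition~\ref{prop:key} and Lemma~\ref{lem:occ}.
\end{thm}

\begin{proof}
Write $\delta=\delta_n$ and $D_s=R_{\theta_0+\delta s}-R_{\theta_0}$. By (B) and \eqref{disc}, uniformly for $s$ in compact sets,
\[
 \delta^{-2}P_nD_s=Z_n^{(1)}(s)+Z_n^{(2)}(s)-\tfrac12Vs^2+o_p(1),
\]
where
\[
 Z_n^{(1)}(s)=\delta^{-2}(\overline P_n-P)D_s,\qquad
 Z_n^{(2)}(s)=\delta^{-2}(\widetilde P_n-\overline P_n)D_s .
\]
By \eqref{modulus} and \eqref{phi}, the increments of $Z_n^{(1)}+Z_n^{(2)}$ have second moment $O(|s-s'|^{2H_2})$ on compact intervals. Since $2H_2>1$, this process is tight there. We identify its finite-dimensional limits.

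Apply Lemma~\ref{lem:hoeff}(i) to $Z_n^{(1)}$. The remainder is $O_p(\delta^{H_2}/(T_n\delta^2))=o_p(1)$. An increment of the linear term has variance
\[
 \frac{\|D_s-D_{s'}\|_h^2}{T_n\delta^4}\to\lambda_1^{4-2H_1}\sigma_1^2|s-s'|^{2H_1}
\]
by Proposition~\ref{prop:key}(b). Since $D_0=0$, polarization gives the covariances. For $t\ge2h$, at least half of $[0,t]$ lies outside any given block. So \eqref{green} shows that $|\E[D_s\mid\bb_j]|\lesssim h+\delta^\alpha$. The independent summands $\Phi_{D_s}(\bb_i)/(T_n\delta^2)$ thus tend to zero uniformly. By Lindeberg's theorem, $Z_n^{(1)}$ converges to $\lambda_1^{2-H_1}\sigma_1B_{H_1}$ in finite-dimensional distributions.

For $Z_n^{(2)}$ put $F=\delta^{-H_2}(D_s-D_{s'})$, so that
\[
 Z_n^{(2)}(s)-Z_n^{(2)}(s')=(e_n/\delta)^{2-H_2}\sqrt{a_n}\,(\widetilde P_n-\overline P_n)F .
\]
Lemma~\ref{lem:occ} gives
\[
 P|F|\to0,\qquad PF^2\to\sigma_2^2|s-s'|^{2H_2},\qquad PF^4\lesssim\delta^{\alpha-1}.
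\]
By Lemma~\ref{lem:hoeff}, $\Var(\overline P_nF^2)\lesssim\delta^{\alpha-1}/T_n\to0$. So the conditional covariances given $X$ converge in probability to those of $\lambda_2^{2-H_2}\sigma_2B_{H_2}$. The conditional Lyapunov condition holds in probability, because $\E[\overline P_nF^4]/a_n\lesssim\delta^{\alpha-1}/a_n\le\delta^2$. Hence the conditional finite-dimensional laws converge in probability to those of this process. As $Z_n^{(1)}$ is a function of $X$, the convergence is joint and the limits are independent.

The limit process is continuous and tends to $-\infty$ as $|s|\to\infty$. A continuous Gaussian process on $\R$ whose increments all have positive variance attains its supremum at no more than one point, almost surely \cite[Lemma~2.6]{kp}. If the Gaussian part vanishes, uniqueness is trivial. By Proposition~\ref{prop:rate}, $(\wh\theta_n-\theta_0)/\delta_n$ is tight. The argmax theorem \cite[Theorem~3.2.2]{vw} completes the proof.
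\end{proof}

Put $\zeta_H=\argmax_s\{B_H(s)-s^2\}$.

\begin{cor}\label{cor}
Assume (A), (B) and (S).
\begin{enumerate}
\item[(i)] Let $a_nd_n^{3-\alpha}\to\infty$. If $\alpha\ge1/4$, then $(\wh\theta_n-\theta_0)/d_n\leadsto N(0,\sigma_1^2/V^2)$. If $\alpha<1/4$, then
\[
 T_n^{1/(3-4\alpha)}(\wh\theta_n-\theta_0)\leadsto(2\sigma_1/V)^{2/(3-4\alpha)}\,\zeta_{1/2+2\alpha}.
\]
\item[(ii)] Let $a_nd_n^{3-\alpha}\to0$. Then $(\wh\theta_n-\theta_0)/d_n$ is not tight, and
\[
 a_n^{1/(3-\alpha)}(\wh\theta_n-\theta_0)\leadsto(2\sigma_2/V)^{2/(3-\alpha)}\,\zeta_{(1+\alpha)/2}.
\]
\item[(iii)] Replace the quasi-processes by the step paths built from $\lfloor n/m\rfloor$ consecutive disjoint stretches of $m$ increments. Then the convergence in (ii) holds with $\lfloor n/m\rfloor\sim T_n/T$ in place of $a_n$.
\end{enumerate}
For $H<1$, the law of $\zeta_H$ is neither degenerate nor normal.
\end{cor}

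\begin{proof}
The limits in (i) and (ii) are the cases $(\lambda_1,\lambda_2)=(1,0)$ and $(0,1)$, rescaled by self-similarity. In (iii) the underlying paths are independent with law $P$. The preceding two proofs then apply with $P$ in place of $\overline P_n$, so that $Z_n^{(1)}=0$.

The variable $\zeta_H$ is symmetric, and $\P(\zeta_H=0)\le\P(B_H(1)\le1)<1$. So it is not degenerate, which also gives the lack of tightness in (ii). For $x\ge1$, self-similarity and the Gaussian tail of $\sup_{|s|\le1}B_H(s)$ give
\[
 \P(|\zeta_H|>x)\le\sum_{j\ge0}\P\Big(\sup_{|s|\le2^{j+1}x}B_H(s)\ge4^jx^2\Big)\le C\exp(-cx^{4-2H}).
\]
Since $4-2H>2$, the law is not normal.
\end{proof}

\begin{remark}
With $b_n=1/d_n$, the Monte Carlo condition of \cite[Theorem~4.2]{ss} reads $a_nd_n^2\to\infty$. It is compatible with case (ii), since $3-\alpha>2$. So it is insufficient for \eqref{reward} even when $\alpha>1/4$. The choice $a_n\ge T_n^{3/2}$ gives case (i) for every $\alpha\in(0,1)$.
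\end{remark}

\begin{remark}\label{rem:large}
Theorem~\ref{thm:limit} remains valid for any compact interval $\Theta$ and any $C^2$ function $g:\Theta\to[0,T]$, provided that $\theta_0>\xi$, $\theta_0\ne u$ and $g_0>0$. To see this, consider $\int_0^Le^{-rt}\1_{\{x_t\ge y,\,\tau^x>t\}}dt$ for fixed $(L,y)$. Its $P_n$-average has variance $O(T_n^{-1}+a_n^{-1})$. Its mean converges to the $P$-mean, because $\tau^h\to\tau$ and $X_t$ has no atoms. The functional is Lipschitz in $L$ and monotone in $y$, and its $P$-mean is continuous. So the convergence is uniform on compact sets, and $\wh\theta_n$ is consistent. We may then restrict $\Theta$ to a small interval around $\theta_0$.
\end{remark}

\subsection{A minimax lower bound}

Write $M(\theta)=K(g(\theta),\theta)$, where
\[
 K(L,\theta)=\int_0^Le^{-rt}S(t,\theta)\,dt,\qquad S(t,\theta)=\P(X_t\ge\theta,\ \tau>t).
\]
Let $\Pi(y)=\int_y^\infty\rho$ for $y>0$, and $\Pi(y)=-\int_{-\infty}^y\rho$ for $y<0$.

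\begin{lemma}\label{lem:smooth}
Assume (A) with $\kappa$ Lipschitz. Then $K$ is $C^2$ on $(0,T]\times\Theta$, and
\begin{equation}\label{deriv}
 \partial_\theta S(t,\theta)=-q_t(\theta),\qquad \partial_tS(t,\theta)=\E[\Pi(\theta-X_t);\,\tau>t].
\end{equation}
\end{lemma}

\begin{proof}
Extend $p_t(y)$ and $p_t'(y)$ by zero to $t\le0$. By Lemma~\ref{lem:heat} they are bounded and continuous on $\{t\le T,\ |y|\ge\epsilon\}$. By \eqref{hunt}, $q_t(\theta)$ and $q_t'(\theta)$ are bounded and jointly continuous. This proves the first formula and justifies differentiating $K$ twice in $\theta$ under the integral.

The right side of the second formula is jointly continuous for $t>0$. Indeed, the integrand is almost surely continuous at each fixed $(t,\theta)$. It is locally uniformly integrable, because $|\Pi(y)|\lesssim|y|^{-\alpha}$ and $X_t$ has a bounded density.

Let $k$ be smooth with support in $\Theta$. The function $x\mapsto\int_{-\infty}^xk$ vanishes on $(-\infty,\xi]$, and the generator maps it to $\int k(\theta)\Pi(\theta-x)\,d\theta$. Dynkin's formula, stopped at $\tau$, gives the second formula integrated against $k$ and over time. Continuity gives it pointwise.
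\end{proof}

Fix a density $\rho_0$ that satisfies (A) and (B) with Lipschitz $\kappa$. From now on $M_0$, $\theta_0$ and $z_0$ refer to $\rho_0$. Let $\mathcal C_\varepsilon$ be the set of densities $\rho$ satisfying (A) such that
\[
 |\rho-\rho_0|\le\varepsilon\rho_0,\qquad \|M_\rho-M_0\|_{C^2(\Theta)}\le\varepsilon .
\]
Since $M_0''(\theta_0)=-V<0$, for small $\varepsilon$ each $M_\rho$ has a unique interior maximizer $\theta(\rho)$, and \eqref{margin} holds around it with a common constant $c_1$. The slow rates below are therefore not caused by a flat criterion.

Fix a smooth function $\varphi$ with $\1_{[-1/2,1/2]}\le\varphi\le\1_{[-1,1]}$.

\begin{lemma}\label{lem:perturb}
Let $\alpha<1/2$. There is $\ell_0>0$ with the following property. Let
\[
 \mu(z)=\sum_k\beta_k\,\varphi\Big(\frac{z-z_0}{\ell_k}\Big)
\]
be a finite sum with $\beta_k>0$, $0<\ell_k\le\ell_0$ and $\int\mu\le1$. Then the criterion $M_1$ of $\rho_1=\rho_0+\mu$ satisfies
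\[
 \|M_1-M_0\|_{C^2(\Theta)}\le C\sum_k\beta_k\ell_k^{2\alpha-1},\qquad
 M_1'(\theta_0)\le-c\sum_k\beta_k\ell_k^{2\alpha},
\]
with constants that do not depend on $\mu$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:smooth} applies to both densities. Let $X$ have L\'evy density $\rho_0$. Obtain $X^1$ by adding an independent compound Poisson process with L\'evy density $\mu$. A superscript $1$ marks quantities attached to $X^1$. Put $b=\int\mu\le2\sum_k\beta_k\ell_k$.

An added jump occurs before $T$ with probability at most $bT$. Given the added jumps, $X_L$ and $X_L^1$ have densities that are bounded uniformly for $L\ge\min g$. Also $|\Pi^1-\Pi|\le b$. By \eqref{deriv}, each of $K$, $\partial_LK$, $\partial_L^2K$ and $\partial_L\partial_\theta K$ therefore changes by $O(b)$ on $[\min g,T]\times\Theta$.

For the remaining derivatives write
\[
 p_t^1=e^{-bt}p_t+\chi_t,\qquad \chi_t=e^{-bt}\sum_{j\ge1}\frac{t^j}{j!}\,p_t*\mu^{*j}.
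\]
For $i=0,1$,
\[
 \|\chi_t^{(i)}\|_\infty\le t\|p_t*\mu^{(i)}\|_\infty\lesssim t\sum_k\beta_k\ell_k^{-i}\min\{1,\ell_kt^{-1/\alpha}\}.
\]
Since $\alpha<1/2$, the integral of this bound over $[0,T]$ is $O(\sum_k\beta_k\ell_k^{2\alpha-i})$. By \eqref{hunt},
\[
 q_t^1(y)-q_t(y)=\chi_t(y-u)-\E[\chi_{t-\tau^1}(y-X^1_{\tau^1});\,\tau^1<t]+O(b).
\]
The remainder is $O(b)$ together with its $y$-derivative, uniformly on $(0,T]\times\Theta$, because $p_t$ and $p_t'$ are bounded outside each neighborhood of the origin. Integrating in $t$ bounds the changes of $\partial_\theta K$ and $\partial_\theta^2K$. This proves the first claim.

For the second claim, keep only two kinds of paths: those with no added jump, and those with exactly one added jump and $W_t\le\ell_0$. For small $\ell_0$ the latter are not ruined by time $t$. Thus
\[
 q_t^1(\theta_0)\ge e^{-bt}\big\{q_t(\theta_0)+t\,\E[\mu(z_0-Y_t);\,W_t\le\ell_0]\big\}.
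\]
By \eqref{heat}, $\P(W_t\le\ell_k/2)\ge1/2$ for $t\le c\ell_k^\alpha$. As $M_0'(\theta_0)=0$, we obtain
\begin{align*}
 M_1'(\theta_0)&=-\int_0^{g_0}e^{-rt}(q_t^1-q_t)(\theta_0)\,dt+O(b)\\
 &\le-c\sum_k\beta_k\ell_k^{2\alpha}+C\sum_k\beta_k\ell_k .
\end{align*}
The last term is absorbed when $\ell_0$ is small.
\end{proof}

\begin{thm}\label{thm:minimax}
Let $0<\alpha<1/2$, and let $\rho_0$ satisfy (A) and (B) with Lipschitz $\kappa$. For every sufficiently small $\varepsilon>0$, as $T_n\to\infty$,
\[
 \liminf_{n\to\infty}\ d_n^{-1}\inf_{\widetilde\theta_n}\sup_{\rho\in\mathcal C_\varepsilon}\E_\rho|\widetilde\theta_n-\theta(\rho)|>0 .
\]
The infimum is over all estimators, possibly randomized, based on the whole path $X|_{[0,T_n]}$. Conversely, under (S) and $a_n\ge d_n^{-(3-\alpha)}$,
\[
 \limsup_{n\to\infty}\ d_n^{-1}\sup_{\rho\in\mathcal C_\varepsilon}\E_\rho|\wh\theta_n-\theta(\rho)|<\infty .
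\]
\end{thm}

\begin{proof}
The upper bound is Proposition~\ref{prop:rate}, whose constants are uniform over $\mathcal C_\varepsilon$.

For the lower bound, choose $\mu$ in Lemma~\ref{lem:perturb} as follows.
\begin{itemize}
\item If $\alpha<1/4$, take one term with $\ell=d_n$ and $\beta=c_2d_n^{1-2\alpha}$, where $c_2$ is a small multiple of $\varepsilon$.
\item If $\alpha=1/4$, take all $\ell_k=2^{-k}$ in $[T_n^{-1/4},T_n^{-1/8}]$, with $\beta_k=(\ell_kT_n\log T_n)^{-1/2}$.
\item If $\alpha>1/4$, take one term with $\ell=\ell_0$ and $\beta=T_n^{-1/2}$.
\end{itemize}
In each case $\|\mu\|_\infty\to0$. The sum $\sum_k\beta_k\ell_k^{2\alpha-1}$ equals $c_2$ in the first case and tends to zero in the others. We may assume that $\rho_0$ is bounded below on $[z_0-\ell_0,z_0+\ell_0]$. So $\rho_1\in\mathcal C_\varepsilon$ for large $n$.

In each case also $\sum_k\beta_k\ell_k^{2\alpha}\ge cd_n$. Since $M_1''$ is uniformly bounded and $M_1'(\theta(\rho_1))=0$, the lemma gives
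\[
 |\theta(\rho_1)-\theta_0|\ge cd_n .
\]

The path is a function of its Poisson measure of jumps. The Kullback--Leibler divergence between the two path laws on $[0,T_n]$ is therefore at most
\[
 T_n\int\frac{\mu^2}{\rho_0}\lesssim T_n\sum_{j,k}\beta_j\beta_k(\ell_j\wedge\ell_k).
\]
The right side equals $c_2^2$ in the first case and $\ell_0$ in the third. In the second it equals $(\log T_n)^{-1}\sum_{j,k}2^{-|j-k|/2}=O(1)$.

If two laws have divergence at most $D$, every test between them errs with probability at least $e^{-D}/4$ under one of them \cite[Theorem~2.2]{tsybakov}. Apply this to the test that selects whichever of $\theta_0$ and $\theta(\rho_1)$ is closer to $\widetilde\theta_n$.
\end{proof}

\begin{remark}
For $\alpha<1/4$, extra smoothness does not restore the rate $T_n^{-1/2}$. Take one term with a fixed $\ell\le\ell_0$ and $\beta=(T_n\ell)^{-1/2}$. Then $\mu$ tends to zero with all its derivatives, the divergence is bounded independently of $\ell$, and the maximizer moves by at least $c\ell^{2\alpha-1/2}T_n^{-1/2}$. Since $\ell$ is arbitrary, $\sqrt{T_n}$ times the minimax risk still tends to infinity when $\mathcal C_\varepsilon$ is restricted by $\|\rho-\rho_0\|_{C^k}\le\varepsilon$, for any fixed $k$.
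\end{remark}

\section{Example: tempered stable surplus}\label{sec:example}

Let income and claims be independent driftless tempered stable subordinators, so that
\[
 \kappa(z)=\kappa_0e^{-\eta_+z}\quad(z\ge0),\qquad \kappa(z)=\kappa_0e^{-\eta_-|z|}\quad(z<0),
\]
with $\kappa_0,\eta_\pm>0$. Then (A) holds and $\kappa$ is Lipschitz. The process has moments of all orders, and ruin has positive probability.

\begin{prop}
Let $\theta_0\in(\xi,\infty)\setminus\{u\}$ and $g_0\in(0,T)$. There are an interval $\Theta$ around $\theta_0$ and a quadratic maturity function $g$, strictly increasing on $\Theta$ with $g(\theta_0)=g_0$, for which (B) holds.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:smooth}, $K$ is $C^2$ near $(g_0,\theta_0)$. At that point $\partial_\theta K<0$, because $q_t(\theta_0)/t\to\rho(z_0)>0$. Also $\partial_LK=e^{-rg_0}S(g_0,\theta_0)>0$, because with positive probability the path has one large upward jump and otherwise small total variation. Put
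\[
 g(\theta)=g_0-\frac{\partial_\theta K}{\partial_LK}(g_0,\theta_0)\,(\theta-\theta_0)-b(\theta-\theta_0)^2 .
\]
Then $g'(\theta_0)>0$ and $M'(\theta_0)=0$. For large $b$ we also have $M''(\theta_0)<0$. Any sufficiently small compact interval $\Theta$ around $\theta_0$ now works.
\end{proof}

Take for instance $\alpha=1/8$ and $h_n=n^{-2/3}$, so that $T_n=n^{1/3}$ and the mesh condition holds. The minimax rate is $T_n^{-2/5}$. The quasi-process estimator attains it, with a limit proportional to $\zeta_{3/4}$, when $a_n/T_n^{23/20}\to\infty$. The condition $b_n^2/a_n\to0$ would have asked only for $a_n/T_n^{4/5}\to\infty$. Without permutation the rate is $T_n^{-8/23}$.

\section{Concluding remarks}\label{sec:conclude}

For the unsmoothed dividend criterion, no asymptotic normality theorem for the quasi-process estimator can cover all L\'evy processes. This remains so when all moments are finite and the population criterion is $C^2$ with a nondegenerate maximum. Within the driftless stable-like class, and with enough permutations, the boundary is the index $1/4$. Below it the estimator is slower than $T_n^{-1/2}$ and not asymptotically normal, yet its rate is minimax.

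We have not treated processes with a drift or a Brownian part, so the particular jump diffusion simulated in \cite{ss} is outside our results. For $1/2\le\alpha<1$ we have proved neither a minimax lower bound nor that $\sigma_1>0$. The mesh condition in (S) is sufficient, and we do not claim that it is necessary.

\begin{thebibliography}{99}
\bibitem{cst} Christensen, S., Strauch, C. and Trottner, L. (2021). Learning to reflect: A unifying approach for data-driven stochastic control strategies. arXiv:2104.11496.

\bibitem{frees} Frees, E. W. (1994). Estimating densities of functions of observations. {\it J. Amer. Statist. Assoc.}, {\bf 89}, 517--525.

\bibitem{hoeffding} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.}, {\bf 19}, 293--325.

\bibitem{kp} Kim, J. and Pollard, D. (1990). Cube root asymptotics. {\it Ann. Statist.}, {\bf 18}, 191--219.

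\bibitem{lp} Last, G. and Penrose, M. (2017). {\it Lectures on the Poisson Process}. Cambridge University Press, Cambridge.

\bibitem{ms} McKeague, I. W. and Sen, B. (2010). Fractals with point impact in functional linear regression. {\it Ann. Statist.}, {\bf 38}, 2559--2586.

\bibitem{sw} Schick, A. and Wefelmeyer, W. (2009). Non-standard behavior of density estimators for sums of squared observations. {\it Statist. Decisions}, {\bf 27}, 55--73.

\bibitem{so} Seo, M. H. and Otsu, T. (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. {\it Ann. Statist.}, {\bf 46}, 344--369.

\bibitem{ss} Shimizu, Y. and Shiraishi, H. M-estimation based on quasi-processes from discrete samples of L\'evy processes. arXiv:2112.08199, revised version.

\bibitem{ss23} Shimizu, Y. and Shiraishi, H. (2023). Semiparametric estimation of optimal dividend barrier for spectrally negative L\'evy process. In {\it Research Papers in Statistical Inference for Time Series and Related Models}, Springer, 497--517. arXiv:2209.05781.

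\bibitem{tsybakov} Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem{vw} van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer, New York.
\end{thebibliography}
\end{document}
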